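# A Short Proof of the Deterministic Error Bounds for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the worst-case error bounds of Rieger and Zwicknagl for the ν- and the ε-SVR, including the sampling inequality on which they rest. The residual at each point is compared with its value at a single training point, and Young's convolution inequality turns this comparison into the error bound. The proof needs no polynomial reproduction, no polynomial approximation and no covering of the domain. It applies to exact and noisy data, all $L_q$-norms, every real smoothness $\tau>d/2$ and every fill distance.

**Keywords:** sampling inequality, support vector regression, Sobolev space, fill distance, interior cone condition

## 1. Introduction

Support vector regression (SVR) recovers a function from samples by balancing a data term against a kernel norm (Vapnik, 1995; Schölkopf et al., 2000). For kernels that generate a Sobolev space, Rieger and Zwicknagl (2009, Theorems 10, 13, 16 and 19) bounded its error in terms of the fill distance, the parameters and the pointwise noise. These four bounds form their main result. Nearly all of the difficulty lies in a sampling inequality, which they quote from Wendland and Rieger (2005).

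The usual proof of such an inequality goes back to Duchon (1978) and was developed by Narcowich et al. (2005), Wendland and Rieger (2005), Madych (2006) and Arcangéli et al. (2007). It has three ingredients:

1. On small patches, polynomials are stably determined by their values at the training points.
2. On the same patches, Sobolev functions are well approximated by polynomials.
3. The domain can be covered by such patches with bounded overlap.

This paper proves the four bounds without any of these. We use instead that the unit ball of a Sobolev space on one fixed cone is equicontinuous. After rescaling, this bounds $|u(\mathbf x)|$ by one sample of $u$, a smoothness term, and half of a local quadratic mean of $u$. On taking norms, the last term is absorbed into the left-hand side. The only result on Sobolev spaces that we quote is the classical compact embedding theorem.

Two earlier arguments are closest to ours, and we take an idea from each. Pesenson (2004; 2017, Theorem 3.1) proves an $L_2$ sampling inequality on manifolds without boundary by comparing with a nearby sample and absorbing the lower-order terms. His proof uses Taylor expansions, a covering lemma, elliptic regularity and an interpolation inequality for powers of the Laplacian. Krieg et al. (2022) attach a cone to every point and integrate over the apex, which removes the third ingredient above. They treat integer smoothness and still need the first two ingredients. Our contribution is the observation that on these cones equicontinuity alone supplies the small factor needed for absorption. Boundary points, fractional smoothness and all $q\ge2$ are then handled by one computation.

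Sections 2 and 3 fix the notation and the regression problems. Section 4 proves the sampling inequality. The error bounds for the ν- and the ε-SVR follow in Sections 5 and 6.

## 2. Sobolev Spaces and Reproducing Kernels

Fix a real number $\tau>d/2$, and let $m$ be the largest integer strictly less than $\tau$. We write $|\cdot|$ for Euclidean norms and $\nabla^k u$ for the tensor of all $d^k$ weak derivatives of order $k$. For an open set $G\subset\mathbb R^d$, put $|u|_{\tau,G}:=\|\nabla^\tau u\|_{L_2(G)}$ if $\tau$ is an integer, and otherwise

$$|u|_{\tau,G}^2:=\int_G\int_G\frac{|\nabla^m u(\mathbf x)-\nabla^m u(\mathbf z)|^2}{|\mathbf x-\mathbf z|^{d+2(\tau-m)}}\,d\mathbf z\,d\mathbf x .$$

The Sobolev norms are

$$\|u\|_{W_2^m(G)}^2:=\sum_{k=0}^m\|\nabla^ku\|_{L_2(G)}^2,\qquad \|u\|_{W_2^\tau(G)}^2:=\|u\|_{W_2^m(G)}^2+|u|_{\tau,G}^2 . \tag{1}$$

Mixed derivatives are counted with multiplicity here. This makes the norms invariant under rigid motions and changes the usual norms by at most a factor depending on $\tau$.

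We use the embedding theorem of Sobolev, Rellich and Kondrachov in the following form (see Grisvard, 1985, Corollary 1.2.2.3, Theorem 1.4.3.2 and Section 1.4.4).

**Theorem 1** *If $G\subset\mathbb R^d$ is bounded, open and convex, then $W_2^\tau(G)$ is compactly embedded in $W_2^m(G)$ and in $C(\overline G)$.*

Throughout, $\Omega\subset\mathbb R^d$ is a nonempty bounded open set that satisfies an interior cone condition with angle $\theta\in(0,\pi/2)$ and radius $R>0$. In terms of the convex reference cone

$$\Gamma:=\{\mathbf z\in\mathbb R^d:\ |\mathbf z|<1,\ z_1>|\mathbf z|\cos\theta\},$$

this means that for each $\mathbf x\in\Omega$ there is an orthogonal matrix $Q_{\mathbf x}$ with $\mathbf x+RQ_{\mathbf x}\overline\Gamma\subset\Omega$.

Theorem 1, applied on balls, shows that each $u\in W_2^\tau(\Omega)$ has a continuous representative, which we always use. Applied on the congruent cones $\mathbf x+RQ_{\mathbf x}\Gamma$, it gives

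$$\|u\|_{L_\infty(\Omega)}\le c_0\|u\|_{W_2^\tau(\Omega)},\qquad c_0=c_0(\tau,d,\theta,R). \tag{2}$$

Let $K$ be a positive definite kernel whose reproducing kernel Hilbert space $\mathcal N_K(\Omega)$ equals $W_2^\tau(\Omega)$ with an equivalent norm $\|\cdot\|_K$. Fix $c_K$ such that

$$\|u\|_{W_2^\tau(\Omega)}\le c_K\|u\|_K\qquad\text{for all }u\in\mathcal N_K(\Omega). \tag{3}$$

Rieger and Zwicknagl identify the two norms in their bounds. We keep them apart and return to this point in Remark 8.

## 3. Support Vector Regression

Let $X=\{\mathbf x^{(1)},\dots,\mathbf x^{(N)}\}\subset\Omega$ be the set of training points, and let $f\in W_2^\tau(\Omega)$ be the function to be recovered. The data $\mathbf y\in\mathbb R^N$ satisfy

$$f(\mathbf x^{(j)})=y_j+r_j,\qquad j=1,\dots,N, \tag{4}$$

where the noise $\mathbf r\in\mathbb R^N$ is arbitrary. The data are called exact if $\mathbf r=\mathbf 0$.

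For $C>0$ and $\nu,\varepsilon\ge0$, put $|a|_\varepsilon:=\max\{|a|-\varepsilon,0\}$ and

$$H_\nu(s,\varepsilon):=\frac1N\sum_{j=1}^N|s(\mathbf x^{(j)})-y_j|_\varepsilon+\nu\varepsilon+\frac1{2C}\|s\|_K^2 .$$

The ν-SVR minimizes $H_\nu$, for a given $\nu>0$, over $s\in\mathcal N_K(\Omega)$ and $\varepsilon\ge0$. The ε-SVR minimizes $H_0$, for a given $\varepsilon\ge0$, over $s$ alone.

We measure errors in $L_q(\Omega)$ with $1\le q\le\infty$. The fill distance and the approximation order are

$$h:=\sup_{\mathbf x\in\Omega}\min_{j}|\mathbf x-\mathbf x^{(j)}|>0,\qquad \beta:=\tau-d\left(\frac12-\frac1q\right)_+\in(0,\tau],$$

where $(a)_+:=\max\{a,0\}$.

## 4. A Sampling Inequality

We begin with a statement on the reference cone. It involves neither $X$ nor a convergence rate.

**Lemma 2** *For every $\eta>0$ there is $\rho\in(0,1]$, depending only on $\eta,\tau,d$ and $\theta$, such that*

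$$|v(\mathbf 0)-v(\mathbf z)|\le\eta\left(\|v\|_{L_2(\Gamma)}+|v|_{\tau,\Gamma}\right)\qquad\text{for all }v\in W_2^\tau(\Gamma),\ \mathbf z\in\rho\overline\Gamma .$$

**Proof** We first recall the standard argument, known from Ehrling's lemma, that

$$S:=\{v\in W_2^\tau(\Gamma):\ \|v\|_{L_2(\Gamma)}+|v|_{\tau,\Gamma}\le1\}$$

is bounded in $W_2^\tau(\Gamma)$. Otherwise there are $v_n$ with $\|v_n\|_{W_2^\tau(\Gamma)}=1$ and $\|v_n\|_{L_2(\Gamma)}+|v_n|_{\tau,\Gamma}\to0$. By Theorem 1 a subsequence converges in $W_2^m(\Gamma)$, and its limit is zero because $v_n\to0$ in $L_2(\Gamma)$. By (1) this subsequence tends to zero in $W_2^\tau(\Gamma)$, a contradiction.

By Theorem 1 again, $S$ is relatively compact in $C(\overline\Gamma)$, hence equicontinuous at $\mathbf 0$. The claim follows by homogeneity. ■

**Theorem 3** *There is a constant $c$, depending only on $\tau,d$ and $\Omega$, such that*

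$$\|u\|_{L_q(\Omega)}\le c\left(h^\beta\|u\|_{W_2^\tau(\Omega)}+\|u|_X\|_{\ell_\infty}\right)$$

*for all $u\in W_2^\tau(\Omega)$, all $1\le q\le\infty$ and all nonempty finite sets $X\subset\Omega$.*

**Proof** Since $\Omega$ has finite volume $|\Omega|$ and $\beta=\tau$ for $q\le2$, we may assume $q\ge2$. Take $\rho$ from Lemma 2 for $\eta:=2^{-1-d/2}$, and set

$$\kappa:=1+\frac1{\sin\theta},\qquad t:=\frac{\kappa h}{\rho}.$$

If $t>R$, then $h^\beta\ge\min\{1,\rho R/\kappa\}^\tau$ and the claim follows from (2). So let $t\le R$.

*Step 1: Comparison with one sample.* Fix $\mathbf x\in\Omega$ and put $\Gamma_{\mathbf x}:=\mathbf x+tQ_{\mathbf x}\Gamma$. The shorter cone $\mathbf x+\kappa hQ_{\mathbf x}\overline\Gamma\subset\Omega$ contains the closed ball of radius $h$ centered on its axis at distance $h/\sin\theta$ from $\mathbf x$. By the definition of $h$, this ball contains a point of $X$. Since $\kappa h=\rho t$, that point has the form $\mathbf x+tQ_{\mathbf x}\mathbf z$ with $\mathbf z\in\rho\overline\Gamma$. Lemma 2 for $v:=u(\mathbf x+tQ_{\mathbf x}\,\cdot\,)$ and a change of variables give

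$$|u(\mathbf x)|\le\|u|_X\|_{\ell_\infty}+\eta\,t^{-d/2}\left(\|u\|_{L_2(\Gamma_{\mathbf x})}+t^\tau|u|_{\tau,\Gamma_{\mathbf x}}\right). \tag{5}$$

*Step 2: Taking norms.* Write $|u|_{\tau,\Omega}^2=\int_\Omega g$, where $g:=|\nabla^\tau u|^2$ for integer $\tau$, and otherwise $g$ is the inner integral in the definition of $|u|^2_{\tau,\Omega}$. In both cases $|u|_{\tau,\Gamma_{\mathbf x}}^2\le\int_{\Gamma_{\mathbf x}}g$. Extend $u^2$ and $g$ by zero to $\mathbb R^d$, and let $\chi:=t^{-d}\mathbf 1_{[-t,t]^d}$. As $\Gamma_{\mathbf x}\subset\mathbf x+[-t,t]^d$, inequality (5) implies

$$|u|\le\|u|_X\|_{\ell_\infty}+\eta\sqrt{\chi*u^2}+\eta\,t^\tau\sqrt{\chi*g}\qquad\text{on }\Omega . \tag{6}$$

The matrices $Q_{\mathbf x}$ no longer appear, so they need not depend measurably on $\mathbf x$. We now apply Young's inequality $\|a*b\|_{L_{q/2}}\le\|a\|_{L_1}\|b\|_{L_{q/2}}$ twice, with $\chi$ once in each role:

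$$\begin{aligned}
\big\|\sqrt{\chi*u^2}\big\|_{L_q}&\le\big(\|\chi\|_{L_1}\|u^2\|_{L_{q/2}}\big)^{1/2}=2^{d/2}\|u\|_{L_q(\Omega)},\\
\big\|\sqrt{\chi*g}\big\|_{L_q}&\le\big(\|g\|_{L_1}\|\chi\|_{L_{q/2}}\big)^{1/2}\le2^{d/2}\,t^{-d(1/2-1/q)}|u|_{\tau,\Omega}.
\end{aligned}$$

These estimates include $q=\infty$. Since $2^{d/2}\eta=\frac12$, taking norms in (6) yields

$$\|u\|_{L_q(\Omega)}\le|\Omega|^{1/q}\|u|_X\|_{\ell_\infty}+\tfrac12\|u\|_{L_q(\Omega)}+\tfrac12t^\beta|u|_{\tau,\Omega}.$$

The middle term is finite by (2), so we may subtract it:

$$\|u\|_{L_q(\Omega)}\le2|\Omega|^{1/q}\|u|_X\|_{\ell_\infty}+t^\beta|u|_{\tau,\Omega}. \tag{7}$$

The theorem follows because $t^\beta\le(\kappa/\rho)^\tau h^\beta$ and $|\Omega|^{1/q}\le\max\{1,|\Omega|\}$. ■

## 5. ν-SVR with Exact and Inexact Data

To apply Theorem 3 to a residual $f-s$, we need to bound the norm of $s$ and its misfit on $X$. We use the comparison argument of Rieger and Zwicknagl (2009), taking $f$ itself as the competitor in place of its interpolant. One statement covers both algorithms.

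**Lemma 4** *Assume (4). Let $\nu,\varepsilon,\varepsilon^*\ge0$ and $s\in\mathcal N_K(\Omega)$ satisfy $H_\nu(s,\varepsilon^*)\le E$, where*

$$E:=H_\nu(f,\varepsilon)=\frac1N\sum_{j=1}^N|r_j|_\varepsilon+\nu\varepsilon+\frac1{2C}\|f\|_K^2 .$$

*Then, with $\tilde C:=c\max\{1,c_K\}$ and $c$ from Theorem 3,*

$$\|f-s\|_{L_q(\Omega)}\le\tilde C\left(h^\beta\left(\|f\|_K+\sqrt{2CE}\right)+NE+(1-N\nu)\varepsilon^*+\|\mathbf r\|_{\ell_\infty}\right).$$

**Proof** Every term of $H_\nu(s,\varepsilon^*)$ is nonnegative. Hence $\|s\|_K^2\le2CE$, and $|s(\mathbf x^{(j)})-y_j|_{\varepsilon^*}\le N(E-\nu\varepsilon^*)$ for each $j$. Using $|a|\le|a|_{\varepsilon^*}+\varepsilon^*$ and (4), we find that $u:=f-s$ satisfies

$$\|u\|_K\le\|f\|_K+\sqrt{2CE},\qquad \|u|_X\|_{\ell_\infty}\le NE+(1-N\nu)\varepsilon^*+\|\mathbf r\|_{\ell_\infty}.$$

Theorem 3 and (3) give $\|u\|_{L_q(\Omega)}\le\tilde C(h^\beta\|u\|_K+\|u|_X\|_{\ell_\infty})$, and the claim follows. ■

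The constant $\tilde C$ depends only on $\tau,d,\Omega$ and $c_K$. It keeps this value in all statements below, which hold for every $1\le q\le\infty$ and every nonempty finite $X\subset\Omega$. The first contains Theorems 10 and 13 of Rieger and Zwicknagl (2009).

**Theorem 5** *Assume (4), and let $(s,\varepsilon^*)$ be a solution of the ν-SVR. Then for every $\varepsilon\ge0$,*

$$\begin{aligned}
\|f-s\|_{L_q(\Omega)}\le\tilde C\Bigg(&h^\beta\bigg(\|f\|_K+\sqrt{\frac{2C}N\sum_{j=1}^N|r_j|_\varepsilon+2C\nu\varepsilon+\|f\|_K^2}\bigg)\\
&+\sum_{j=1}^N|r_j|_\varepsilon+\nu N\varepsilon+(1-N\nu)\varepsilon^*+\frac N{2C}\|f\|_K^2+\|\mathbf r\|_{\ell_\infty}\Bigg).
\end{aligned} \tag{8}$$

*For exact data,*

$$\|f-s\|_{L_q(\Omega)}\le\tilde C\left(2h^\beta\|f\|_K+\frac N{2C}\|f\|_K^2+(1-N\nu)\varepsilon^*\right). \tag{9}$$

**Proof** By minimality, $H_\nu(s,\varepsilon^*)\le H_\nu(f,\varepsilon)$. Writing out $E$ in Lemma 4 gives (8). Taking $\mathbf r=\mathbf 0$ and $\varepsilon=0$ gives (9). ■

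The parameter rules in their Corollaries 11 and 14 follow by substitution.

**Corollary 6** *Let $f\neq0$, and let $(s,\varepsilon^*)$ be a solution of the ν-SVR. If the data are exact, $\nu\ge1/N$ and $C=N\|f\|_K/(2h^\beta)$, then*

$$\|f-s\|_{L_q(\Omega)}\le3\tilde Ch^\beta\|f\|_K .$$

*If instead $\|\mathbf r\|_{\ell_\infty}\le\delta$ for some $\delta>0$, $\nu=1/N$ and $C=N\|f\|_K^2/(2\delta)$, then*

$$\|f-s\|_{L_q(\Omega)}\le3\tilde C\left(h^\beta\|f\|_K+\delta\right).$$

**Proof** In the first case, use (9) and $(1-N\nu)\varepsilon^*\le0$. In the second, use (8) with $\varepsilon=\delta$. The square root then equals $\sqrt2\,\|f\|_K$, and the terms in the second line sum to at most $3\delta$. ■

## 6. ε-SVR with Exact and Inexact Data

The case $\nu=0$ of Lemma 4 gives Theorems 16 and 19 of Rieger and Zwicknagl (2009).

**Theorem 7** *Assume (4), and let $s$ be a solution of the ε-SVR with parameter $\varepsilon\ge0$. Then*

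$$\begin{aligned}
\|f-s\|_{L_q(\Omega)}\le\tilde C\Bigg(&h^\beta\bigg(\|f\|_K+\sqrt{\|f\|_K^2+\frac{2C}N\sum_{j=1}^N|r_j|_\varepsilon}\bigg)\\
&+\frac N{2C}\|f\|_K^2+\sum_{j=1}^N|r_j|_\varepsilon+\varepsilon+\|\mathbf r\|_{\ell_\infty}\Bigg).
\end{aligned} \tag{10}$$

*For exact data,*

$$\|f-s\|_{L_q(\Omega)}\le\tilde C\left(2h^\beta\|f\|_K+\frac N{2C}\|f\|_K^2+\varepsilon\right). \tag{11}$$

**Proof** By minimality, $H_0(s,\varepsilon)\le H_0(f,\varepsilon)$. Lemma 4 with $\nu=0$ and $\varepsilon^*=\varepsilon$ gives (10), and (11) is the case $\mathbf r=\mathbf 0$. ■

For $f\ne0$, $C=N\|f\|_K/(2h^\beta)$ and $\varepsilon\ge\|\mathbf r\|_{\ell_\infty}$, inequality (10) becomes

$$\|f-s\|_{L_q(\Omega)}\le\tilde C\left(3h^\beta\|f\|_K+\varepsilon+\|\mathbf r\|_{\ell_\infty}\right),$$

which contains their Corollaries 17 and 20.

**Remark 8** When the kernel norm and the Sobolev norm are identified, (8)–(11) give the original bounds with a constant depending only on $\tau,d$ and $\Omega$. When the norms are merely equivalent, $\|f\|_K$ may still be replaced by $\|f\|_{W_2^\tau(\Omega)}$ at the cost of a constant depending on $K$. The one exception is the term $\frac N{2C}\|f\|_K^2$ for $\nu>1/N$, which is offset by a negative term.

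That term must carry the norm used in the penalty. To see this, take $f=1$, exact data and $\nu=\frac12$. From $H_\nu(s,\varepsilon^*)\le H_\nu(0,1)=\frac12$ we get $\|s\|_K^2\le C$, so $|s|\le\frac14$ for a sufficiently small $C$ independent of $X$. Then $\frac12\ge H_\nu(s,\varepsilon^*)\ge\frac34-\frac12\varepsilon^*$, so $\varepsilon^*\ge\frac12$. Replacing $(K,C)$ by $(K/L,LC)$ leaves the problem unchanged. But for a fixed large $L$, the right-hand side of (9) written with Sobolev norms would be negative for all large $N$.

## 7. Summary and Outlook

The deterministic error bounds for the ν- and the ε-SVR follow from equicontinuity on one cone, Young's inequality and one comparison of objective values. The original statements assume a Lipschitz boundary, $\lfloor\tau-\frac12\rfloor>d/2$ and a fill distance below an explicit threshold. Our proof needs only the cone condition and $\tau>d/2$, so it covers every original case. For sampling inequalities on Lipschitz domains, the range $\tau>d/2$ was already obtained by Arcangéli et al. (2007).

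As in the original statements, the constant $\tilde C$ is not given numerically. In (7), the only quantity obtained by compactness is the number $\rho$ from Lemma 2. An explicit modulus of continuity on the reference cone would therefore make (7) fully explicit.
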